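# Minimum Robust Multi-Submodular Cover under Any Number of Removals

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Robust Multi-Submodular Cover for Fairness (MinRF) asks for a smallest subset of an $n$-element ground set that meets $m$ monotone submodular thresholds after any $r$ elements are removed. Nguyen and Thai reach a $1-\alpha$ fraction of every threshold with ratio $O(r\ln\frac m\alpha+r^2\ln n)$, in time that is polynomial for fixed $r$. We prove that the ratio need not depend on $r$ or on $n$. Given a *tester*, which finds a harmful removal for a proposed set, a deterministic polynomial-time algorithm attains ratio $O(\ln m+1/\alpha)$ for every $r$, even with element costs. Neither term can be improved by more than a constant factor. For fixed $\alpha$ the ratio is $(1+o(1))\ln m$, as it is without removals.

A tester can be built from $(6/\alpha)^r\,\mathrm{poly}$ value queries. For fixed $\alpha$, no algorithm with $2^{o(r)}$ value queries beats returning the whole ground set by more than a constant factor. We also determine what polynomially many value queries can achieve. If an upper bound $k$ on the optimum is known, the best possible size is $\Theta(mk/\alpha)$. If the output has to survive only $\theta r$ removals, the best ratio jumps from $\Theta(\ln m)$ to $\Theta(n/r)$ exactly at $\theta=\alpha$.

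## 1 Introduction

Submodular cover is the task of reaching a target value of a monotone submodular function with few elements. The greedy algorithm solves it within a logarithmic factor (Wolsey 1982). Nguyen and Thai (2021) added two requirements: several groups must each reach their own target, and they must still do so when some chosen elements fail. Their two applications show why the number of failures should not be treated as a constant.

**Information Propagation.** A campaign selects seed users so that its message reaches a given share of every demographic group. If one percent of several thousand seeds may stay silent, the plan has to withstand dozens of removals.

**Item Recommendation.** One catalogue must give each of many users enough utility. Any item may turn out to be unavailable or wrongly described, and the number of such items grows with the catalogue.

**Definition 1** (MinRF; Nguyen and Thai 2021). The input consists of a set $V$ of $n$ elements, monotone submodular functions $f_1,\dots,f_m:2^V\to\mathbb R_{\ge0}$, thresholds $T_1,\dots,T_m$, and an integer $r\ge 0$. A set $S$ is *feasible* if $f_i(S\setminus X)\ge T_i$ whenever $i\in[m]$ and $|X|\le r$. The goal is a feasible set of minimum size.

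Their algorithm AlgR relaxes each threshold by a factor $1-\alpha$ and has ratio $O(r\ln\frac m\alpha+r^2\ln n)$. It enumerates the $r$-subsets of its current solution. Their hardness bound, $(1-\epsilon)\ln m$, does not involve $r$. Their query lower bound concerns exact feasibility and does not apply for a constant $\alpha$. Two questions remain. Must the ratio grow with $r$? And what can be done when $r$ is too large for enumeration?

**Contribution.** We answer both questions. Our main result (Theorem 5) is an algorithm, AlgT, with ratio $O(\ln m+1/\alpha)$ for every $r$. It takes polynomial time apart from its calls to a tester. So the only obstacle that a large $r$ creates is that of *checking* a given set. The table shows the resulting picture.

| Resources | Removals survived | Upper bound | Lower bound |
|---|---|---|---|
| polynomial, with an exact tester | $r$ | $O(\ln m+1/\alpha)$ (Thm. 5) | $(1-\epsilon)\ln m$, and $\Omega(1/\alpha)$ (Thm. 6) |
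| $(6/\alpha)^r\cdot$ polynomial, fixed $\alpha$ | $r$ | $(1+o(1))\ln m$ (Thm. 7) | $(1-\epsilon)\ln m$ |
| polynomial, given $k\ge OPT$ | $r$ | size $2mk/\alpha$ (Thm. 4) | size $\Omega(mk/\alpha)$ (Thm. 2) |
| polynomial | $\theta r$, $\theta<\alpha$ | $\ln\frac{m}{\alpha-\theta}+1$ (Thm. 3) | $(1-\epsilon)\ln m$ |
| polynomial | $\theta r$, $\theta>\alpha$ | $n/(r+1)$ (return $V$) | $\Omega(n/r)$ (Thm. 1) |

The bound $(1-\epsilon)\ln m$ is Nguyen and Thai's and assumes $P\ne NP$. Our lower bounds are unconditional and hold for randomized algorithms. Theorems 1 and 2 cover all polynomial-query algorithms as soon as $r=\omega(\ln n)$.

## 2 Preliminaries

### 2.1 Related Work

The closest work is that of Nguyen and Thai (2021). The other known approach follows Krause et al. (2008) and runs the greedy algorithm on all pairs of a function and a removed set. This gives ratio $O(\ln\frac m\alpha+r\ln n)$ with $m\,n^{r+O(1)}$ queries. We know of no better published ratio. Ours is never larger, up to a constant, when $1/\alpha\le r\ln n$. For smaller $\alpha$, enumeration can still give the better ratio.

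Chekuri et al. (2022) and Bajpai, Chekuri, and Kulkarni (2025) study multi-submodular cover without removals. Orlin, Schulz, and Udwani (2018) and Bogunovic et al. (2017) study maximization of one function under removals, where a constant fraction of the value is lost. For matroid bases, Adjiashvili, Stiller, and Zenklusen (2015) obtain a ratio logarithmic in the rank and the number of failure scenarios. Bentert et al. (2025) and Kundu, Nandi, and Saurabh (2026) give parameterized algorithms.

In technique, the closest work is that of Dinitz and Krauthgamer (2011). They removed the dependence on $r$ for fault-tolerant 2-spanners using the knapsack-cover inequalities of Carr et al. (2000). There, robustness reduces to counting $r+1$ short paths. Submodular functions have no such description, and our main step (Lemma 2) supplies inequalities that replace it.

The rest of AlgT uses standard tools: treating large coordinates separately (Carr et al. 2000), pessimistic estimators (Raghavan 1988), and multiplicative weights (Arora, Hazan, and Kale 2012). Theorems 1 and 2 build on a hidden-set function of Svitkina and Fleischer (2011). Theorem 6 uses paving matroids, a classical source of oracle lower bounds (Jensen and Korte 1982).

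### 2.2 Definitions & Complexity

The proofs for this part are in Appendix A.

Following Nguyen and Thai, we discard zero thresholds and replace $f_i$ by $\min(f_i/T_i,1)$. All values then lie in $[0,1]$ and all thresholds are $1$. Throughout, $\alpha\in(0,1)$.

**Definition 2** (Nguyen and Thai 2021). A set $S$ is *$(t,\alpha)$-robust* if $f_i(S\setminus X)\ge1-\alpha$ whenever $i\in[m]$ and $|X|\le t$.

Let $S^*$ be an optimal feasible set and $OPT$ its size. We assume that $\emptyset$ is not feasible, so $OPT\ge r+1$. We may also assume $r<n$. For a vector $y$ we write $y(A)=\sum_{e\in A}y_e$.

The functions are given by value oracles. For running times we assume that the values are rationals with a common denominator of polynomial length. We use the fact that a submodular function can be minimized in polynomial time (Iwata, Fleischer, and Fujishige 2001).

**Definition 3.** A *violation* of $S$ is a pair $(i,X)$ with $X\subseteq S$, $|X|\le r$ and $f_i(S\setminus X)<1-\alpha$. An *$\alpha$-tester* is a procedure that, given $S$, either accepts or returns a violation. It is *exact* if it accepts only sets that have no violation.

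Our main tool is the polymatroid of a function, together with its saturation capacities (Edmonds 1970; Fujishige 2005).

**Definition 4.** Let $f:2^V\to[0,1]$ be monotone submodular. A vector $y\in\mathbb R^V_{\ge0}$ is a *load* of $f$ if
$$\sigma_y(A):=f(A)-f(\emptyset)-y(A)\ge0\qquad\text{for all }A\subseteq V.$$
The *capacity* of an element $e$ is $\mathrm{cap}_y(e)=\min_{A\ni e}\sigma_y(A)$.

The following facts are immediate.

- The zero vector is a load, and every load has $y(V)\le1$.
- Raising $y_e$ by $u\in[0,\mathrm{cap}_y(e)]$ gives another load. This lowers the capacity of $e$ by $u$ and raises no capacity.
- A capacity can be computed by one submodular minimization.

The next lemma bounds the effect of all removals at once.

**Lemma 1.** *For every load $y$ of $f$ and all $U,B\subseteq V$,*
$$f(U\cup B)-f(U)\le\sum_{e\in B}\mathrm{cap}_y(e)+y(V\setminus U).$$

We now turn to complexity. The first theorem shows that value queries alone give no nontrivial ratio unless their number is exponential in $r$. This holds for one function, with feasibility promised, and with both the threshold and the number of removals relaxed.

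**Theorem 1.** *Let $\alpha<\theta\le1$, $\delta=(\theta-\alpha)/4$, $r\ge2/\delta$ and $n\ge6r$. Suppose that an algorithm makes at most $\frac14\exp(2\delta^3r)$ value queries. Suppose also that, on every instance with $m=1$ that has a feasible set, it returns with probability at least $2/3$ a $(\theta r,\alpha)$-robust set of size at most $C\cdot OPT$. Then $C\ge\delta n/(4r)$.*

Usually one may guess $OPT$. Here a wrong guess cannot be recognized, so a given bound on $OPT$ is real information. The next theorem limits its value.

**Theorem 2.** *Let $\alpha\le1/2$, $m\ge1$, $r\ge16$ and $k=4r$. Suppose that an algorithm makes at most $\frac14\exp(r/256)$ value queries. Suppose also that, whenever $OPT\le k$, it returns with probability at least $2/3$ an $(r,\alpha)$-robust set of size at most $Ck$. Then $C\ge m/(400\alpha)$, already for $n=O(mr/\alpha)$.*

Finally, Nguyen and Thai (2021, Theorem 2), using Dinur and Steurer (2014), show that ratio $(1-\epsilon)\ln m$ is NP-hard for every $\epsilon>0$. Their instances have $r=0$, and the normalized functions take only the values $0$ and $1$. The bound therefore holds for every $\alpha<1$, with or without a tester.

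## 3 Algorithms when no tester is available

Both algorithms of this section take polynomial time for every $r$. We assume here that a feasible set exists.

### 3.1 Algorithm for fewer than $\alpha r$ removals (SoftGr)

SoftGr replaces the limit on removals by a price per removal. Define
$$\hat f_i(S)=\min_{A\subseteq S}\Big\{f_i(A)+\frac{|S\setminus A|}{r+1}\Big\}.$$
This is the convolution of Edmonds (1970). It is monotone submodular (Appendix B), and one submodular minimization evaluates it. Given $\theta<\alpha$, put $\eta=\alpha-\theta$. Starting from $S=\emptyset$, SoftGr adds an element with the largest gain in $\sum_i\hat f_i$ until $\hat f_i(S)\ge1-\eta$ for all $i$.

**Theorem 3.** *For $0\le\theta<\alpha$, SoftGr returns a $(\theta r,\alpha)$-robust set of size at most $\lceil OPT\cdot\ln\frac m{\alpha-\theta}\rceil$.*

*Proof.* Let $A\subseteq S^*$. If $|S^*\setminus A|\le r$, then $f_i(A)=1$. Otherwise $|S^*\setminus A|/(r+1)\ge1$. Since also $\hat f_i\le f_i\le 1$, we get $\hat f_i(S^*)=1$.

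By submodularity, some element of $S^*$ always gains at least a $1/OPT$ fraction of the deficit $\sum_i(1-\hat f_i(S))$. After $j$ steps the deficit is at most $m\exp(-j/OPT)$, which gives the size bound. For the output $S$ and $|X|\le\theta r$,
$$f_i(S\setminus X)\ge\hat f_i(S)-\frac{|X|}{r+1}\ge1-\eta-\theta=1-\alpha.\qquad\square$$

Theorems 1 and 3 together show that $\theta=\alpha$ is a sharp threshold.

### 3.2 Algorithm for a known bound on the optimum (AlgK)

Given $k\ge OPT$, put $\lambda=\alpha/(k+r)$. For each $i$, AlgK starts with the zero load $y^i$ of $f_i$ and scans $V$ once. It sets $y^i_e=\lambda$ whenever $\mathrm{cap}_{y^i}(e)\ge\lambda$. The output $S$ is the union of the supports of $y^1,\dots,y^m$.

**Theorem 4.** *AlgK returns an $(r,\alpha)$-robust set of size at most $m(k+r)/\alpha\le2mk/\alpha$.*

*Proof.* Each support has at most $1/\lambda$ elements because $y^i(V)\le1$. Also $r<k$. This gives the size bound.

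Fix $i$ and $X$ with $|X|\le r$. Apply Lemma 1 to $y^i$ with $U=S\setminus X$ and $B=S^*\setminus S$. Every element of $B$ has capacity below $\lambda$, and $y^i(V\setminus U)\le r\lambda$. Since $U\cup B\supseteq S^*\setminus X$,
$$1=f_i(U\cup B)\le f_i(S\setminus X)+(k+r)\lambda=f_i(S\setminus X)+\alpha.\qquad\square$$

By Theorem 2, this size is optimal up to an absolute constant for $\alpha\le 1/2$.

## 4 Algorithms when a tester is available

We now allow a cost $c_e$ on each element, and $OPT$ denotes the least cost of a feasible set. MinRF is the case $c\equiv1$. We describe the algorithm for positive integer costs and treat general costs in Appendix B.

Fix a rational $\epsilon\in(0,1/2]$ and put
$$L=\left\lceil\frac1{1-\epsilon}\Big(\ln\frac{4m}\epsilon+\frac2\alpha\ln\frac1\epsilon\Big)\right\rceil,\qquad\lambda_s=\frac{\alpha}{2s+2}\quad(s=0,\dots,r).$$

AlgT rounds a fractional vector and submits the result to the tester. A violation is converted into a linear inequality that all feasible sets satisfy, and this inequality is used to improve the vector.

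### 4.1 Rounding a fractional vector (Round)

A union bound over removed sets would bring back the dependence on $r$. Round avoids it as follows. It keeps the set $H$ of elements with $p_e\ge1$, and it classifies a removal $X$ only by the number $s=r-|X\cap H|$ of removals left for the other elements. A single load per pair $(i,s)$ handles the whole class, whichever elements of $H$ are removed.

---

**Algorithm 1** Round$(p)$, for $p\in\mathbb R^V_{>0}$

1. Set $S=H=\{e:p_e\ge1\}$.
2. For all $i\in[m]$ and $0\le s\le r$, let $y^{is}$ be the zero load of $f_i$. Set $z^{is}=0\in\mathbb R^V$ and $M^{is}=1$.
3. **For** each $e\in V\setminus H$ in turn:
   - (a) For all $(i,s)$, set $z^{is}_e=\min\{1,\ \mathrm{cap}_{y^{is}}(e)/\lambda_s\}$.
   - (b) Choose $\xi_e\in\{0,1\}$ to minimize the value that the potential $\Psi$ will have after (c).
   - (c) If $\xi_e=1$, add $e$ to $S$. For all $(i,s)$, set
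   $$y^{is}_e=\xi_e\lambda_sz^{is}_e,\qquad M^{is}\leftarrow M^{is}\cdot\frac{1-(1-\epsilon)\xi_ez^{is}_e}{1-(1-\epsilon)p_ez^{is}_e}.$$
4. **Return** $S$, $H$ and the vectors $z^{is}$.

---

With $N$ the set of elements of $V\setminus H$ not yet processed, the potential is
$$\Psi=\frac{c(S)+\sum_{e\in N}c_ep_e}{c\cdot p}+\epsilon\sum_{i,s}\frac{M^{is}}{m\,2^{s+1}}.$$

Each $y^{is}$ remains a load. It is supported on $S\setminus H$ and its entries are at most $\lambda_s$. Each $z^{is}$ lies in $[0,1]^V$ and vanishes on $H$.

The following lemma is the central step. It turns a violation of the *rounded* set into an inequality for *every* feasible set.

**Lemma 2.** *Let $(i,X)$ be a violation of the set $S$ returned by Round, and let $s=r-|X\cap H|$. Then every feasible set $S'$ satisfies $z^{is}(S')\ge s+1$.*

*Proof.* Write $z=z^{is}$, and let $y$ be the final load $y^{is}$. Suppose that $z(S')<s+1$. Then $W=\{e\in S':z_e=1\}$ has at most $s$ elements. Put
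$$B=S'\setminus(H\cup W),\qquad U=S\setminus X.$$

Each $e\in B$ has $z_e<1$, so its capacity was exactly $\lambda_sz_e$ when it was processed. Capacities never rise. Hence
$$\sum_{e\in B}\mathrm{cap}_y(e)\le\lambda_s\,z(S')<(s+1)\lambda_s.$$
The load $y$ is supported on $S\setminus H$, and $|X\setminus H|\le s$. Hence $y(V\setminus U)=y(X\setminus H)\le s\lambda_s$. Lemma 1 now gives
$$f_i(U\cup B)\le f_i(S\setminus X)+(2s+1)\lambda_s<(1-\alpha)+\alpha=1.$$

Consider the removal $X'=(X\cap H)\cup W$, which has at most $(r-s)+s=r$ elements. An element of $S'\setminus X'$ lies either in $H\setminus X\subseteq U$ or in $B$. Thus $f_i(S'\setminus X')\le f_i(U\cup B)<1$, contradicting the feasibility of $S'$. $\square$

The next lemma shows that $p$ gives little weight to all of these inequalities.

**Lemma 3.** *The output of Round satisfies $c(S)\le(1+\epsilon)\,c\cdot p$, and $p\cdot z^{is}\le(s+1)L$ for all $(i,s)$.*

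*Proof.* Initially $\Psi\le1+\epsilon$, because $p_e\ge1$ on $H$ and $\sum_s2^{-s-1}\le1$. The value of $\Psi$ after step 3(c) is an affine function of $\xi_e$. At $\xi_e=p_e\in[0,1]$ this function equals the previous value of $\Psi$. So the better of the choices $0$ and $1$ does not increase $\Psi$, and $\Psi\le1+\epsilon$ at the end.

All terms of $\Psi$ are nonnegative. This proves the cost bound, and also
$$M^{is}\le\frac{m\,2^{s+2}}\epsilon\le\Big(\frac{4m}\epsilon\Big)^{s+1}.$$

For $z\in[0,1]$, convexity gives $1-(1-\epsilon)z\ge\epsilon^z$. For $u\in[0,1)$ we have $1/(1-u)\ge\exp(u)$. Applying these to each factor of $M^{is}$ yields
$$\ln M^{is}\ge(1-\epsilon)\,p\cdot z^{is}-\ln\frac1\epsilon\sum_{e\notin H}\xi_ez^{is}_e.$$
The last sum equals $y^{is}(V)/\lambda_s$, which is at most $2(s+1)/\alpha$. Therefore
$$(1-\epsilon)\,p\cdot z^{is}\le(s+1)\Big(\ln\frac{4m}\epsilon+\frac2\alpha\ln\frac1\epsilon\Big).\qquad\square$$

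The factor $s+1$ appears in both lemmas and will cancel. This is why $r$ disappears from the ratio.

### 4.2 Algorithm for general $r$ (AlgT)

---

**Algorithm 2** AlgT

**For** $K=1,2,\dots,c(V)$:

1. Set $w_e=1$ for all $e\in V$.
2. **Repeat** $\lfloor2K\epsilon^{-2}\ln n\rfloor+1$ times:
   - (a) Set $p_e=\dfrac{LK}{1-\epsilon}\cdot\dfrac{w_e}{c_e\,w(V)}$ for all $e$, and run Round$(p)$.
   - (b) If the tester accepts $S$, **return** $S$.
   - (c) Otherwise let $(i,X)$ be the violation. Set $s=r-|X\cap H|$ and $a=z^{is}/(s+1)$.
   - (d) Set $w_e\leftarrow w_e(1+\epsilon a_e/c_e)$ for all $e$.

If no set was returned, **report** that there is no feasible set.

---

**Theorem 5.** *Consider an instance of MinRF with any $r$, nonnegative costs, and any $\alpha$-tester. There is a deterministic algorithm whose running time and number of tester calls are polynomial in the input length, $1/\alpha$ and $1/\epsilon$, with the following guarantee. It either returns a set $S$ that the tester accepts or correctly reports that no feasible set exists. If a feasible set exists, then*
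$$c(S)\le\frac{(1+\epsilon)^2}{1-\epsilon}\,L\cdot OPT.$$
*With $\epsilon=1/2$ the ratio is $O(\ln m+1/\alpha)$. With $\epsilon=1/(2+\lceil\ln m\rceil)$ it is*
$$\ln m+O\big(\alpha^{-1}\ln(2+\ln m)\big).$$
*If the tester is exact, $S$ is $(r,\alpha)$-robust.*

*Proof.* Let the costs be positive integers and suppose that a feasible set exists. We show that AlgT returns no later than the iteration $K=OPT$. Suppose that the first $J$ sets of that iteration are rejected.

By Lemma 3, each vector $a$ satisfies $p\cdot a\le L$. So step (d) multiplies $w(V)$ by
$$1+\epsilon\sum_e\frac{w_ea_e}{c_e\,w(V)}=1+\frac{\epsilon(1-\epsilon)}{LK}\,p\cdot a\le\exp\Big(\frac{\epsilon-\epsilon^2}K\Big).$$

By Lemma 2, $a(S^*)\ge1$. Since $a_e/c_e\in[0,1]$, concavity gives $c_e\ln(1+\epsilon a_e/c_e)\ge a_e\ln(1+\epsilon)$. So step (d) raises $\sum_{e\in S^*}c_e\ln w_e$ by at least $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$.

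After $J$ rejections, using $c(S^*)=K$, we obtain
$$J\Big(\epsilon-\frac{\epsilon^2}2\Big)\le\sum_{e\in S^*}c_e\ln w_e\le K\ln w(V)\le K\ln n+J(\epsilon-\epsilon^2).$$
Hence $J\le2K\epsilon^{-2}\ln n$, and some set of this iteration is accepted.

In every iteration $c\cdot p=LK/(1-\epsilon)$. By Lemma 3, the returned set therefore costs at most $\frac{1+\epsilon}{1-\epsilon}L\cdot OPT$. For unit costs $K\le n$, so the number of steps is polynomial. Appendix B bounds the bit lengths and handles general costs at the price of one more factor $1+\epsilon$.

The two stated ratios follow by substitution. For the second, note that $(1+\epsilon)^2/(1-\epsilon)^2=1+O(\epsilon)$ and $\epsilon\ln m\le1$. $\square$

The tester may be any heuristic attack, in which case AlgT returns a set on which that attack fails. For additive utilities, such as the movie recommendation objective of Nguyen and Thai, an exact tester removes the $r$ most valuable items of each user in turn. AlgT is then polynomial for every $r$.

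The term $\ln m$ is needed by the hardness result in Section 2.2. Without removals, the dependence on $\alpha$ is only $\ln(1/\alpha)$. The next theorem shows that with removals it must be linear. The tight example is in Appendix C.

**Theorem 6.** *Fix an integer $\kappa\ge1$, and let $\alpha$ be sufficiently small. Suppose that an algorithm makes at most $n^\kappa$ calls to the value oracles and to an exact $\alpha$-tester. Suppose also that, whenever a feasible set exists, it returns with probability at least $2/3$ an $(r,\alpha)$-robust set of size at most $C\cdot OPT$. Then*
$$C\ge\frac1{(12\kappa+4)\,\alpha}.$$
*This holds for unit costs and normalized matroid rank functions, with $m=\Theta(\alpha^{-3})$ and $n=\Theta(\alpha^{-5})$.*

**Query Complexity.** For unit costs, AlgT makes $O(OPT^2\epsilon^{-2}\ln n)$ tester calls. Each call is preceded by at most $mn(r+1)$ submodular minimizations.

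### 4.3 A tester from value queries (Enum)

For $r=0$, testing takes $m$ queries. Let $r\ge1$ and $\lambda=\alpha/(2r)$. Given $S$, Enum does the following for each $i$.

1. Starting from the zero load $y$ of $f_i$, scan $S$ and set $y_e=\min\{\lambda,\mathrm{cap}_y(e)\}$.
2. Let $Z_i=\{e:y_e=\lambda\}$. If some $X\subseteq Z_i$ with $|X|\le r$ has $f_i(S\setminus X)<1-\alpha/2$, return $(i,X)$.

If no pair is returned, Enum accepts. It is thus an $(\alpha/2)$-tester.

**Lemma 4.** *Enum examines at most $(6/\alpha)^r$ removals per function, and every set it accepts is $(r,\alpha)$-robust.*

*Proof.* Since $y(V)\le1$, we have $|Z_i|\le2r/\alpha$. The standard estimate $\sum_{j\le r}\binom{h}{j}\le(3h/r)^r$ for $h\ge r$, with $h=\lfloor 2r/\alpha\rfloor$, gives the count.

Suppose that $S$ is accepted, and let $X\subseteq S$ with $|X|\le r$. Every element of $S\setminus Z_i$ has capacity zero after the scan. Lemma 1 with $U=S\setminus X$ and $B=X\setminus Z_i$ gives
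$$f_i(S\setminus X)\ge f_i\big(S\setminus(X\cap Z_i)\big)-y(X)\ge1-\frac\alpha2-r\lambda=1-\alpha.\qquad\square$$

Running AlgT with accuracy $\alpha/2$ and the tester Enum proves the following.

**Theorem 7.** *Using value queries only, a deterministic algorithm returns an $(r,\alpha)$-robust set with ratio $O(\ln m+1/\alpha)$, or with ratio $\ln m+O(\alpha^{-1}\ln(2+\ln m))$. Its running time is $(6/\alpha)^r$ times a polynomial in the input length and $1/\alpha$.*

For fixed $\alpha$, Theorems 1 and 7 give a dichotomy. If $r=O(\ln n)$, ratio $(1+o(1))\ln m$ is attainable in polynomial time. If $r=\omega(\ln n)$, polynomially many value queries give only ratio $\Theta(n/r)$.

## 5 Conclusion

For fixed accuracy, robustness does not change the leading term $\ln m$ in the approximability of multi-submodular cover, provided that candidate sets can be tested. Without a tester, a number of queries exponential in $r$ is both necessary and sufficient. It can be avoided by supplying a bound on the optimum, at a size factor $\Theta(m/\alpha)$, or by protecting against fewer than $\alpha r$ removals.

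Our results are theoretical, and we have not evaluated the algorithms experimentally. Theorem 6 uses $\Theta(\alpha^{-3})$ functions, so the best dependence on $\alpha$ for a single function with a tester remains open.

## Appendix A: Hardness and query requirements of MinRF

### A.1 Proof of Lemma 1

For each $e\in B$, choose $A_e\ni e$ with $\sigma_y(A_e)=\mathrm{cap}_y(e)$. Let $A=\bigcup_{e\in B}A_e$, so that $A\supseteq B$. The function $\sigma_y$ is submodular and nonnegative with $\sigma_y(\emptyset)=0$. It is therefore subadditive, and $\sigma_y(A)\le\sum_{e\in B}\mathrm{cap}_y(e)$. By monotonicity and submodularity of $f$,
$$\begin{aligned}f(U\cup B)-f(U)&\le f(U\cup A)-f(U)\le f(A)-f(A\cap U)\\&=\sigma_y(A)-\sigma_y(A\cap U)+y(A\setminus U)\\&\le\sigma_y(A)+y(V\setminus U).\qquad\square\end{aligned}$$

### A.2 Proof of Theorem 1

All three lower bounds use the following coupling. Run an algorithm with the same random bits on a fixed *plain* instance and on an independently drawn *planted* instance. Suppose that every fixed oracle call is answered differently with probability at most $\pi$. The calls of the plain run do not depend on the planted instance. By a union bound, if there are at most $Q$ calls, the two runs coincide with probability at least $1-Q\pi$.

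Let $\rho=\lceil\delta r\rceil\le r$ and $b=\alpha+\delta<1$. Let $G$ be a set of $r+\rho$ elements, and let $R$ be a uniformly random subset of $G$ of size $\lfloor\theta r\rfloor$. For $A\subseteq G$, define
$$g(A)=\min\Big\{1,\frac{|A|}\rho\Big\},\qquad g_R(A)=\min\Big\{1,\ \frac{|A\cap R|}\rho+\min\Big\{\frac{|A\setminus R|}\rho,\,1-b\Big\}\Big\}.$$
Sums and truncations preserve monotone submodularity, so both functions are monotone submodular.

**Lemma 5.** *For every fixed $A\subseteq G$, we have $\Pr[g_R(A)\ne g(A)]\le\exp(-2\delta^3r)$.*

*Proof.* The values differ only if both $|A\setminus R|>(1-b)\rho$ and $|A\cap R|<b\rho$. Fix $A'\subseteq G$ of size $\rho$, with $A'\subseteq A$ if $|A|\ge\rho$ and $A'\supseteq A$ otherwise. In either case, a difference implies $|A'\cap R|<b\rho$.

Since $\delta r\ge2$,
$$(\theta-2\delta)|G|\le(\theta-2\delta)r+\delta r+1\le\theta r-1\le|R|.$$
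So the hypergeometric variable $|A'\cap R|$ has mean at least $(\theta-2\delta)\rho=(b+\delta)\rho$. By Hoeffding's (1963) inequality for $\rho$ draws without replacement, it falls $\delta\rho$ or more below its mean with probability at most $\exp(-2\delta^2\rho)\le\exp(-2\delta^3r)$. $\square$

Let $V$ be the disjoint union of $G$ and a set $P$, and put $N=|P|-r\ge n-3r\ge n/2$. The plain instance is
$$f(S)=\min\{1,\ g(S\cap G)+|S\cap P|/N\}.$$
The planted instance $f_R$ uses $g_R$ in place of $g$.

The set $P$ is feasible in both instances. In the plain instance $G$ is also feasible, so $OPT\le2r$ there. In the planted instance, a $(\theta r,\alpha)$-robust set $S$ satisfies
$$1-\alpha\le f_R(S\setminus R)\le1-b+|S\cap P|/N,$$
so $|S|\ge\delta N$.

With probability at least $1-\frac13-\frac13-\frac14>0$, both runs succeed and coincide. Their common output then has size at most $2rC$ and at least $\delta n/2$. Hence $C\ge\delta n/(4r)$. $\square$

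### A.3 Proof of Theorem 2

Take $G$, $g$ and $g_R$ from A.2, built with accuracy $1/2$ and $\theta=1$. Thus $\delta=1/8$, $b=5/8$, $|R|=r$, and the bound in Lemma 5 is $\exp(-r/256)$.

Let $\ell=\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$. The ground set consists of $G$ and disjoint blocks $P_1,\dots,P_{m\ell}$, each of size $2r$. Put
$$h_j(S)=\min\{1,\ g(S\cap G)+|S\cap P_j|/r\}.$$
Split the functions $h_j$ into $m$ groups of $\ell$, and let $f_i$ be the average of group $i$. This is the plain instance. The planted instance replaces $g$ by $g_R$ in one function $h_J$, where $J$ is uniform and independent of $R$. In both instances $G\cup P_J$ is feasible, so $OPT\le4r$.

Let $S$ be $(r,\alpha)$-robust in the planted instance. Every $h_j$ is at most $1$, so $h_J(S\setminus R)\ge1-\ell\alpha\ge1/2$. Since $g_R(G\setminus R)\le3/8$, this forces $|S\cap P_J|\ge r/8$.

Let $S_0$ be the output of the plain run. By the coupling, with probability at least $\frac23-\frac14=\frac5{12}$ we have both $|S_0|\le4Cr$ and $|S_0\cap P_J|\ge r/8$. A set of size at most $4Cr$ contains $r/8$ or more elements from at most $32C$ blocks. Also $S_0$ is independent of $J$. Hence $32C/(m\ell)\ge5/12$, which gives $C\ge m/(400\alpha)$. $\square$

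## Appendix B: Omitted proofs of SoftGr and AlgT

**Submodularity of $\hat f_i$.** Since $f_i$ is monotone, the minimum defining $\hat f_i(S)$ may be taken over all $A\subseteq V$. In that form $\hat f_i$ is clearly monotone. Let $A$ and $A'$ attain the minima for $S$ and $S'$. Counting element by element gives
$$|S\setminus A|+|S'\setminus A'|\ge|(S\cup S')\setminus(A\cup A')|+|(S\cap S')\setminus(A\cap A')|.$$
Together with submodularity of $f_i$, this yields $\hat f_i(S)+\hat f_i(S')\ge\hat f_i(S\cup S')+\hat f_i(S\cap S')$.

**General costs in Theorem 5.** First test the set of all elements of cost zero, and return it if it is accepted. Otherwise none of its subsets is feasible.

For each positive value $\gamma$ among the costs, run AlgT with the integer costs $c'_e=\lfloor nc_e/(\epsilon\gamma)\rfloor+1$, restricted to $K\le n^2/\epsilon+n$. Return the accepted set of least original cost. If there is none, report that no feasible set exists.

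Suppose that a feasible set exists, and let $\gamma$ be the largest cost in $S^*$. Then
$$c'(S^*)\le\frac{n\,OPT}{\epsilon\gamma}+n\le\frac{n^2}\epsilon+n.$$
So this run returns a set $S$ with $c'(S)\le\beta\,c'(S^*)$, where $\beta=\frac{1+\epsilon}{1-\epsilon}L$. Consequently,
$$c(S)\le\frac{\epsilon\gamma}n\,c'(S)\le\beta\,(OPT+\epsilon\gamma)\le(1+\epsilon)\beta\cdot OPT.$$

**Bit lengths.** By induction, every entry of $y^{is}$ and every capacity is an integer combination of $\lambda_s$ and oracle values, and it lies in $[0,1]$. These numbers, and hence the entries of $z^{is}$, have polynomial length regardless of $p$. Each $w_e$ is a product of polynomially many factors formed from them. So $w$, $p$, $M^{is}$ and $\Psi$ all have polynomial length.

## Appendix C: Tight example of AlgT

We prove Theorem 6. Let $t=6\kappa+1$, and let $d$ be the largest integer with $2d<1/\alpha$. Assume that $\alpha$ is small enough that $d\ge\max(12,t)$. Choose a prime $q\in[d^2,2d^2]$. Put $\rho=2d-1$, and fix $D\subseteq\mathbb F_q$ with $|D|=\rho$. Define
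$$G=D\times\mathbb F_q,\qquad m=|G|,\qquad r=|G|-\rho.$$
The ground set consists of $G$ and disjoint copies $P_1,\dots,P_m$ of $\mathbb F_q$. Thus $n=\rho q(q+1)\le12d^5\le d^6$.

For a $d$-subset $Y\subseteq P_i$, let
$$A_Y=\Big\{\Big(x,\prod_{a\in Y}(x-a)\Big):x\in D\Big\}\subseteq G,\qquad F_Y=A_Y\cup Y.$$
Two distinct monic polynomials of degree $d$ agree in at most $d-1$ points. So distinct $d$-subsets $Y,Y'\subseteq P_i$ satisfy $|F_Y\cap F_{Y'}|\le2d-2<\rho$. For fixed $i$, a set of at least $\rho$ elements therefore lies in at most one $F_Y$.

For a family $\mathcal Y$ of $d$-subsets of $P_i$, and for $U\subseteq G\cup P_i$, define
$$\mathrm{rk}_{\mathcal Y}(U)=\begin{cases}\min(|U|,\rho)&\text{if }U\subseteq F_Y\text{ for some }Y\in\mathcal Y,\\\min(|U|,\rho+1)&\text{otherwise.}\end{cases}$$

**Lemma 6.** *The function $\mathrm{rk}_{\mathcal Y}$ is a matroid rank function.*

*Proof.* It vanishes on $\emptyset$, and all its marginal gains are $0$ or $1$. It remains to show that if $e\notin U$ has gain $0$ at $U$, then it has gain $0$ at every $U'\supseteq U$.

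This is clear if $U$ has rank $\rho+1$. Otherwise $|U|\ge\rho$ and $U\cup\{e\}\subseteq F_Y$ for some $Y\in\mathcal Y$, and no other $F_{Y'}$ contains $U$. If $U'\subseteq F_Y$, then $U'$ and $U'\cup\{e\}$ both have rank $\rho$. If not, $U'$ already has rank $\rho+1$. $\square$

Set $f_i(S)=\mathrm{rk}_{\mathcal Y_i}(S\cap(G\cup P_i))/(2d)$. Since $\alpha<1/(2d)$, a value is below $1-\alpha$ exactly when the rank is at most $\rho$. The two instances are as follows.

- In the plain instance, $\mathcal Y_i$ consists of all $d$-subsets of $P_i$.
- In the planted instance, we draw a uniformly random $t$-subset $R_i\subseteq P_i$ for each $i$. Then $\mathcal Y_i$ consists of the $d$-subsets that do not contain $R_i$.

In both, the exact tester returns the first violation in a fixed order of all pairs $(i,X)$.

*Robust sets of the plain instance are large.* Suppose that $|S\cap P_i|\le d$. Choose a $d$-subset $Y\supseteq S\cap P_i$ of $P_i$, and remove $S\cap(G\setminus A_Y)$. At most $r$ elements are removed, and what remains of $S$ in $G\cup P_i$ lies in $F_Y$. This is a violation. Hence every accepted set has at least $m(d+1)$ elements.

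*The planted optimum is small.* We claim that $G\cup R_1\cup\dots\cup R_m$ is feasible. Let $|X|\le r$ and $U=(G\cup R_i)\setminus X$. Then $|U|\ge\rho+t>\rho$. If $U\subseteq F_Y$, then $|U\cap G|\le\rho$, so $X$ consists of $r$ elements of $G$. In that case $R_i\subseteq Y$, so $Y\notin\mathcal Y_i$. Thus $U$ has rank $\rho+1$, and $OPT\le m(t+1)$.

*The instances are hard to distinguish.* Planted values are at least the plain values. For fixed $i$ and $U$, the ranks differ only if $|U|>\rho$, the set $U$ lies in some $F_Y$, and this unique $Y$ contains $R_i$. This has probability at most $(d/q)^t\le d^{-t}$.

Now fix a tester call. Every planted violation is also a plain violation. If the plain tester accepts, so does the planted one. If the plain tester returns $(i,X)$, the planted one does too, unless the single value $f_i(S\setminus X)$ differs. So every fixed call of either kind is answered differently with probability at most $d^{-t}$.

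Let the algorithm finish by testing its own output. It then makes at most $n^\kappa+1\le2d^{6\kappa}$ calls. By the coupling of A.2, the two runs coincide with probability at least $1-2/d\ge5/6$. So with positive probability they coincide and the planted run succeeds. The output is then accepted in the plain instance and has size at most $Cm(t+1)$. Since $d+1\ge1/(2\alpha)$,
$$C\ge\frac{d+1}{t+1}\ge\frac1{(12\kappa+4)\,\alpha}.\qquad\square$$
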